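# A Short Proof of Boundedness for Projection-Based Adaptive Control of Networks with Uncertain Graph Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** — Agents in a network often do not know the weights with which they influence one another. Yucelen, Peterson, and Moore proposed a distributed adaptive controller for this situation and proved that the closed-loop system is bounded when the weights vary in time. We give a short proof of their theorem that uses neither a Lyapunov function nor the spectrum of the graph. It consists of one scalar estimate and a sign check at the agent whose state is largest in magnitude. As in the original setting, the graph is fixed and undirected, the reference model starts from the initial state of the network, and the unknown parameters lie in the intervals for which the continuous projection operator is designed. Boundedness needs only continuity of these parameters, and it needs neither connectedness nor a positive feedback gain. For connected graphs with at least one positive feedback gain, the same estimate shows that high learning rates make the tracking error uniformly small. For such networks with constant weights, we also recover average consensus by the usual Lyapunov argument.

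## 1. Introduction

The collective behavior of a multiagent system is determined by the weights on its interaction graph. When these weights are uncertain, a network designed for average consensus can settle at the wrong value or diverge. Yucelen, Peterson, and Moore [1] address this problem by letting each agent adapt one gain for itself and one for each neighbor. Their main result [1, Theorem 1] is that the closed-loop system is bounded under time-varying uncertainty. Constant uncertainty is treated as a special case [1, Theorem 2].

The proof in [1] follows the standard method for adaptive systems with time-varying parameters (see, for example, [2, Lemma 7]). One forms a Lyapunov function from all tracking and parameter errors, bounds the terms containing the derivatives of the parameters, and concludes by an ultimate boundedness argument. For a network, one must also prove that the Laplacian plus the matrix of feedback gains is positive definite [1, Lemma 1]. We know of no earlier proof of the theorem by another method.

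The work closest to our argument concerns scalar plants. The authors of [3, 4] prove robustness to delays and unmodeled dynamics from the observation that a large error drives the adaptive gain into the boundary layer of the projection operator (see [4, Proposition 1]). The proof in [4] then follows the trajectory through four phases and uses a Lyapunov function inside that layer. A related idea underlies binary adaptive control [5], where a fast projected update law formally becomes a relay (see also [6, Remark 1]). We borrow this mechanism, together with the familiar device of examining the extreme agent in a consensus network [7].

In this paper, we express the mechanism as one pointwise inequality and apply it to a single agent at a single instant. This proves [1, Theorem 1] under the usual assumption that the unknown parameters lie in the projection intervals. Three hypotheses of [1] drop out: bounded parameter derivatives, connectedness, and a positive feedback gain. With the last two restored, we also prove the tracking and convergence statements of [1].

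## 2. Notation and the Projection Operator

Let $\mathcal G$ be a fixed undirected graph on the nodes $1,\dots,n$, with Laplacian $\mathcal L$. We write $j\sim i$ if $j$ is a neighbor of $i$, and set $N_i\triangleq\{i\}\cup\{j:j\sim i\}$. The degree of node $i$ is $d_i$, and $d\triangleq\max_i d_i$.

The controller of [1] uses the continuous projection operator of [8] (see also [9, Definition 5]). Let $f:\mathbb R\to\mathbb R$ be convex and continuously differentiable, with $\{f\le0\}=[a,b]$. For scalar arguments, the operator is the locally Lipschitz function

$$
\operatorname{Proj}(\theta,y)\triangleq
\begin{cases}
(1-f(\theta))\,y, & \text{if } \theta>b,\ y>0, \text{ or if } \theta<a,\ y<0,\\
y, & \text{otherwise.}
\end{cases}
\tag{1}
$$

Two properties follow directly from (1).

**(P1)** Along $\dot\theta=\gamma\operatorname{Proj}(\theta,y(t))$ with $\gamma>0$, the value $f(\theta)$ cannot increase while $f(\theta)\ge1$. Hence $\theta$ stays in the compact interval $I\triangleq\{f\le\max(1,f(\theta(0)))\}$.

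**(P2)** Choose $\delta>0$ such that $f\le\frac12$ on $[a-\delta,b+\delta]$. Then $\operatorname{Proj}(\theta,y)\ge y/2$ whenever $y\ge0$ and $\theta<b+\delta$. Symmetrically, $\operatorname{Proj}(\theta,y)\le y/2$ whenever $y\le0$ and $\theta>a-\delta$.

We let $D$ denote an upper bound on the length of $I$. Since $[a-\delta,b+\delta]\subset I$, we have $\delta\le D$ and $|\theta(t)-w|\le D$ for every $w\in[a,b]$.

## 3. Problem Formulation

The agents and the reference model of [1] are

$$
\dot x_i=-\alpha_i(t)x_i+\sum_{j\sim i}\beta_{ij}(t)x_j+u_i,\qquad x_i(0)=x_{i0},
\tag{2}
$$

$$
\dot r_i=\sum_{j\sim i}(r_j-r_i),\qquad r_i(0)=x_{i0},
\tag{3}
$$

where $\alpha_i$ and $\beta_{ij}$ are unknown. With the tracking error $e_i\triangleq x_i-r_i$, the controller is

$$
u_i=-k_ie_i-\sum_{j\in N_i}\hat w_{ij}x_j,\qquad
\dot{\hat w}_{ij}=\gamma_{ij}\operatorname{Proj}(\hat w_{ij},\,e_ix_j),\quad j\in N_i.
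\tag{4}
$$

Here $k_i\ge0$ are the feedback gains, $\gamma_{ij}>0$ are the learning rates, and the initial estimates are arbitrary. The unknown parameters are $w_{ii}\triangleq d_i-\alpha_i$ (written $w_i$ in [1]) and $w_{ij}\triangleq\beta_{ij}-1$ for $j\sim i$.

**Assumption 1.** Each $w_{ij}(t)$ is continuous and takes values in the interval $[a,b]$ of the corresponding projection operator.

**Remark 1.** The range condition is implicit in [1]. The Lyapunov estimate there rests on the inequality $(\theta-w)(\operatorname{Proj}(\theta,y)-y)\le0$, which holds for all $\theta$ and $y$ exactly when $w\in[a,b]$. Continuity is weaker than the bounded derivatives assumed in [1].

Each estimate may have its own function $f$, and we fix $\delta$ and $D$ that serve for all of them. We also set

$$
\gamma\triangleq\min_{i,\,j\in N_i}\gamma_{ij},\qquad \kappa\triangleq\max_i k_i,\qquad \rho\triangleq\max_i|x_{i0}|.
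$$

The matrix $\exp(-t\mathcal L)=\exp(-td)\exp\bigl(t(d\,\mathrm I_n-\mathcal L)\bigr)$ has nonnegative entries and unit row sums. Hence $|r_i(t)|\le\rho$ for all $i$ and $t\ge0$.

Finally, with $\tilde w_{ij}\triangleq\hat w_{ij}-w_{ij}$, substituting (4) into (2) gives

$$
\dot x_i=\sum_{j\sim i}(x_j-x_i)-k_ie_i-v_i,\qquad v_i\triangleq\sum_{j\in N_i}\tilde w_{ij}x_j.
\tag{5}
$$

## 4. Stability Analysis

The following lemma says that, unless its input is small, an estimate has already moved past every admissible parameter value in the direction of that input.

**Lemma 1.** Let $\dot\theta=\gamma\operatorname{Proj}(\theta,y)$ on $[0,T]$, where $y$ is continuously differentiable, $y(0)=0$, and $|\dot y|\le M$ with $M>0$. Then, for every $w\in[a,b]$,

$$
(\theta(T)-w)\,y(T)\ \ge\ \delta\,|y(T)|-4D\sqrt{DM/\gamma}.
\tag{6}
$$

*Proof.* By symmetry, assume $h\triangleq y(T)\ge0$. If $\theta(T)\ge w+\delta$, then (6) is clear, so assume $\theta(T)<w+\delta\le b+\delta$.

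Since $y(0)=0$, the interval $[T-h/M,\,T]$ lies in $[0,T]$, and on it $y(t)\ge h-M(T-t)\ge0$. By (P2), $\theta$ cannot decrease on this interval while it is below $b+\delta$. It ends below that level, so it is below that level throughout. Thus $\dot\theta\ge\gamma y/2$ on the whole interval, and integration gives

$$
D\ge\frac{\gamma h^2}{4M}.
$$

Therefore $(\theta(T)-w-\delta)h\ge-2Dh\ge-4D\sqrt{DM/\gamma}$. $\blacksquare$

We can now prove the main result, which contains [1, Theorem 1].

**Theorem 1.** Consider the system (2)–(4) under Assumption 1. The solution exists for all $t\ge0$, all $e_i$ and $\tilde w_{ij}$ are bounded, and

$$
|x_i(t)|\le\rho+\frac{C}{\delta\sqrt\gamma}\qquad\text{for all } i \text{ and } t\ge0,
\tag{7}
$$

where $C>0$ depends only on $d$, $\kappa$, and $D$.

*Proof.* By (P1), $|\tilde w_{ij}|\le D$. Suppose that $R>0$ bounds every $|x_j|$ on an interval $[0,T]$. Then $R\ge\rho$, and (3) and (5) give

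$$
|e_j|\le2R,\qquad |\dot x_j|\le cR,\qquad |\dot e_j|\le2cR
$$

on that interval, with $c\triangleq2d+2\kappa+(d+1)D$. Lemma 1 therefore applies to $y=e_ix_j$ with $M=4cR^2$ and $w=w_{ij}(T)$. Sum (6) over $j\in N_i$ and discard the terms $\delta|e_ix_j|$ with $j\ne i$. With $C\triangleq8(d+1)D\sqrt{cD}$, this gives

$$
e_iv_i\ \ge\ \delta\,|e_ix_i|-CR/\sqrt\gamma\qquad\text{at time } T, \text{ for every } i.
\tag{8}
$$

Now take any interval $[0,t]$ on which the solution exists. Let $R=|x_i(T)|$ be the largest magnitude attained there by any agent, and suppose $R>\rho$, so that $T>0$. At time $T$, the error $e_i$ has the sign of $x_i$, and $|e_i|\ge R-\rho$. Maximality gives $e_i\dot x_i\ge0$ and $e_i(x_j-x_i)\le0$ for all $j$. Multiplying (5) by $e_i$ thus shows that $e_iv_i\le0$, and (8) yields

$$
\delta(R-\rho)R\le CR/\sqrt\gamma .
$$

This is (7). Since $r$ and the estimates are also bounded, the solution extends to all $t\ge0$ and $e=x-r$ is bounded. $\blacksquare$

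**Remark 2.** The proof never differentiates the unknown parameters, and its damping comes from the adaptive term $\tilde w_{ii}x_i$ of the extreme agent. This is why it needs no derivative bounds, connectedness, or positive $k_i$. For fixed $d$, $\kappa$, $D$, $\delta$, and $\gamma$, the overshoot bound in (7) is independent of the number of agents and of their initial states.

The proof of the main theorem is complete, and we turn to the accompanying statements of [1]. Suppose that $\mathcal G$ is connected and $\kappa>0$. Subtracting (3) from (5), multiplying by $e_i$, and summing gives

$$
\frac12\frac{\mathrm d}{\mathrm dt}\|e\|_2^2=-Q(e)-\sum_ie_iv_i,\qquad
Q(e)\triangleq\sum_{\text{edges }\{i,j\}}(e_i-e_j)^2+\sum_ik_ie_i^2 .
\tag{9}
$$

Every node is joined by at most $n-1$ edges to a node with gain $\kappa$. The triangle inequality along such a path gives

$$
|e_i|\le\ell\sqrt{Q(e)},\qquad \ell\triangleq n-1+\kappa^{-1/2}.
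\tag{10}
$$

The next result quantifies the statement in [1, Remark 4] that high learning rates keep the network close to the reference model.

**Corollary 1.** Let Assumption 1 hold, let $\mathcal G$ be connected, and let $\kappa>0$. If $R$ denotes the right side of (7), then

$$
\|e(t)\|_2^2\le n^2\ell^2CR/\sqrt\gamma\qquad\text{for all } t\ge0.
$$

In particular, $\sup_{t\ge0}\|e(t)\|_2=O(\gamma^{-1/4})$ as $\gamma\to\infty$ with the other data fixed.

*Proof.* Let $T$ maximize $\|e\|_2$ over $[0,t]$. Since $e(0)=0$, we may assume $T>0$, and then the left side of (9) is nonnegative at $T$. By (8), $Q(e(T))\le nCR/\sqrt\gamma$. Now apply (10). $\blacksquare$

**Remark 3.** Corollary 1 holds however fast the parameters vary. When their derivatives are bounded, the Lyapunov method gives the better order $\gamma^{-1/2}$, with a constant that depends on those bounds (compare [2]).

**Remark 4.** Boundedness also holds for the discontinuous projection that simply stops an estimate at the endpoints of $[a,b]$, provided that the estimates start in their intervals and the hypotheses of Corollary 1 hold. For that operator, (P2), Lemma 1, and (8) hold with $\delta=0$ along absolutely continuous solutions. Put $E\triangleq\max_{[0,t]}\|e\|_2$. If $E>0$, the proof of Corollary 1 with $R=\rho+E$ gives $E^2\le n^2\ell^2C(\rho+E)/\sqrt\gamma$, which bounds $E$ independently of $t$.

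For completeness, we finish with the special case [1, Theorem 2]. Here we retain the Lyapunov function of [1], and we obtain convergence by Tao's argument [10].

**Theorem 2.** Let Assumption 1 hold with constant parameters, let $\mathcal G$ be connected, and let $\kappa>0$. Then the zero solution of the $(e,\tilde w)$ dynamics is Lyapunov stable. Moreover, every solution of (2)–(4) satisfies $e_i(t)\to0$ and $x_i(t)\to\frac1n\sum_jx_{j0}$ for all $i$.

*Proof.* In the first case of (1), $f(\theta)>0$ and $(\theta-w)y>0$ for $w\in[a,b]$. Hence $(\theta-w)\operatorname{Proj}(\theta,y)\le(\theta-w)y$ in both cases. By (9), the function

$$
V\triangleq\frac12\|e\|_2^2+\sum_i\sum_{j\in N_i}\frac{\tilde w_{ij}^2}{2\gamma_{ij}}
$$

therefore satisfies $\dot V\le-Q(e)$, whatever the initial errors. This proves Lyapunov stability and, by (10), shows that each $e_i$ is square integrable.

A square integrable function $g$ with bounded derivative tends to zero. Indeed, $(g^3)'=3g^2g'$ is integrable, so $g$ has a limit, which must be zero. This applies to $e_i$, whose derivative is bounded by Theorem 1, (3), and (5). It also applies to $r_i-r_j$ for every edge, because

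$$
\frac12\frac{\mathrm d}{\mathrm dt}\|r\|_2^2=-\sum_{\text{edges }\{i,j\}}(r_i-r_j)^2 .
$$

Since $\mathcal G$ is connected and $\sum_ir_i$ is constant, each $r_i$ tends to $\frac1n\sum_jx_{j0}$, and so does $x_i=r_i+e_i$. $\blacksquare$

## 5. Conclusion

When the unknown parameters are continuous and lie in the projection intervals, the boundedness theorem of [1] follows from a maximum principle. An agent cannot set a new record far above the initial states, because by then the adaptive gains would be pushing it back. The proof needs one scalar integration and one sign check, and it gives an explicit overshoot bound. Connectedness and a positive feedback gain enter the analysis of this controller only for tracking and convergence.
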